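\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[square,numbers]{natbib}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\M{{\mathcal M}}
\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\C{{\mathcal C}}
\def\N{{\mathcal N}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\newcommand{\Gap}{\mbox{\tt Gap}}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\qed}{\hfill $\Box$}

\begin{document}

\title{\Large \bf The Price of Lipschitz Constraints in \\ Continuous Multidimensional Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate Lipschitz Embedding (ALE), proposed by Trosset and Priebe, minimizes raw stress over embeddings in $\R^d$ that expand no dissimilarity by more than a factor of $K$. The constraint yields uniform convergence, but it also changes the limiting problem. How much stress is added? We study this question for metric measure spaces of doubling dimension $k$, a class that includes compact Riemannian $k$-manifolds. If $\min(k,d)\leq 3$, then the worst-case excess stress is of exact order $1/K$. If $\min(k,d)=4$, then the same is true up to a logarithm. Above four dimensions the rate changes: for $5\leq k<d$, the exact order is $K^{-(k+2)/(2k-2)}$. The lower bound comes from a space that is best embedded with a lattice of small tears. The upper bound comes from a new estimate of how densely a minimizer of raw stress can be torn.
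\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Trosset and Priebe \cite{TP} formulated multidimensional scaling (MDS) by Kruskal's \cite{Kruskal} raw stress criterion for a probability measure on a compact metric space. They considered two ways of embedding a growing sample from that measure.
\begin{itemize}
\item Unconstrained minimization aims at the smallest possible stress. For this method they state consistency in $L^p$.
\item Approximate Lipschitz Embedding (ALE) forbids any distance to exceed $K$ times the corresponding dissimilarity. For this method they obtain uniform convergence of suitably interpolated subsequences. The limits minimize stress among $K$-Lipschitz maps.
\end{itemize}
Both methods have since been used for inference on random dot product graphs \cite{TP2}. One would like to improve the result for ALE so that its limits also solve the unconstrained problem, at least approximately when $K$ is large. We determine how far such an improvement can go. The quantity of interest is $\Gap(K)$, the difference between the constrained and unconstrained optimal stresses. It is a bias that no amount of sampling removes.

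We know of no earlier upper or lower rate for $\Gap(K)$. The closest work is that of Murray and Pickarski \cite{MP}. They relax embedding functions to randomized embedding plans, show under suitable hypotheses that optimal plans are deterministic, and exhibit discontinuous minimizers of a quartic criterion. For raw stress they give a numerical example with a jump. Clark, Needham, and Weighill \cite{CNW} prove that optimal plans are deterministic for finite spaces. These results do not say how much of a space can lie near a discontinuity, or what it costs to remove one.

Section~\ref{plans} defines the class of spaces and recalls the relaxation. Section~\ref{single} treats a simple example with one tear, for which $\Gap(K)\geq c/K$. Thus no finite $K$ eliminates the bias, even for a one-dimensional space.

One might expect $1/K$ to be the general rate, because a tear can be closed across a layer of width $1/K$. Section~\ref{lattice} shows otherwise. For $k\geq5$ and $d>k$, we construct $k$-dimensional spaces for which
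\[
\Gap(K)\geq c\,K^{-(k+2)/(2k-2)}.
\]
The exponent is $7/8$ when $k=5$ and decreases to $1/2$ as $k\to\infty$.

In Section~\ref{upper} we prove that both lower bounds are sharp, the first whenever $\min(k,d)\leq3$ and the second whenever it applies. In particular, the bias of ALE is $O(1/K)$ for embeddings in one, two, or three dimensions, whatever the finite doubling dimension of the data. Two cases are not completely settled. A logarithm separates our bounds when $\min(k,d)=4$, and their exponents differ when $5\leq d\leq k$. Section~\ref{disc} collects the rates and the open questions.

\section{Embedding Plans}
\label{plans}

Let $(\M,\Delta)$ be a compact metric space with a Borel probability measure $P$, and let $B(x,r)$ denote a closed ball. We write $|\cdot|$ for the Euclidean norm. The dimensions $k$ and $d$ are positive integers.

\begin{defn}
The space $(\M,\Delta,P)$ belongs to $\C(k,A)$ if its diameter is at most $1$ and
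\[
P(B(x,R))\leq A\,(R/r)^k\,P(B(x,r))\qquad\mbox{for all $x\in\M$ and $0<r\leq R$.}
\]
\end{defn}
After rescaling, a closed connected Riemannian $k$-manifold with a density bounded away from $0$ and $\infty$ belongs to $\C(k,A)$ for some $A$. In any member of $\C(k,A)$, the measure has full support. Comparing the measures of disjoint balls shows that an $r$-separated subset of a ball of radius $R\geq r$ has at most $C(R/r)^k$ points, where $C=C(k,A)$.

The raw stress of a Borel map $g:\M\to\R^d$ is
\[
\sigma(g)=\iint\big[\,|g(x)-g(y)|-\Delta(x,y)\big]^2\,P(dx)\,P(dy).
\]
Let $\sigma_*$ be its infimum, let $\sigma_K$ be its infimum over $K$-Lipschitz maps, and set
\[
\Gap(K)=\sigma_K-\sigma_*.
\]
In \cite{TP} the constraints are imposed on almost every pair. This makes no difference here. Because $P$ has full support, the triangle inequality through a typical nearby point shows that such a map agrees almost everywhere with a $K$-Lipschitz map.

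Following \cite{MP,CNW}, a {\em plan}\/ is a probability measure $\pi$ on $\M\times\R^d$ with first marginal $P$. Its stress is $\sigma(\pi)=\iint[\,|z-z'|-\Delta(x,x')]^2\,d\pi\,d\pi$. A map $g$ induces the plan $\pi_g$, the law of $(x,g(x))$, which has the same stress.

Projection onto a ball is a familiar way of bounding configurations; see, e.g., \cite{Bakshi}. For raw stress it costs nothing.

\begin{lemma}
\label{lm:truncate}
Suppose that $\Delta\leq\delta$ and $\sigma(\pi)<\infty$. Replacing $z$ by its projection onto the ball of radius $\delta$ about $\int z\,d\pi$ does not increase $\sigma(\pi)$.
\end{lemma}

\subparagraph{Proof}
Finite stress implies a finite second moment. Taking the mean to be zero,
\[
\sigma(\pi)=2\int|z|^2\,d\pi-2\iint\Delta(x,x')\,|z-z'|\,d\pi\,d\pi+\mbox{constant}.
\]
Let $e=\int(|z|-\delta)_+\,d\pi$. Projection decreases twice the variance by at least $4\delta e$, and it increases the second term by at most $4\delta e$. \qed

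\bigskip

Projection does not increase Lipschitz constants, so Lemma~\ref{lm:truncate} applies to ALE as well. Together with weak compactness, it also shows that there is an optimal plan $\pi$ supported on $|z|\leq\delta$. Clearly $\sigma(\pi)\leq\sigma_*$.

Given such a plan, define
\[
V_x(z)=\int\big[\,|z-z'|-\Delta(x,x')\big]^2\,d\pi(x',z'),\qquad
\B(\nu,\nu')=\iint\Delta(x,x')\,|z-z'|\,d\nu\,d\nu'.
\]
If $\nu$ is a compactly supported signed measure whose marginal on $\M$ is zero, then expanding the square gives
\begin{equation}
\label{eq:expand}
\sigma(\pi+\nu)-\sigma(\pi)=2\int V_x(z)\,d\nu-2\Big|\int z\,d\nu\Big|^2-2\B(\nu,\nu).
\end{equation}
The first assertion below is the marginal optimality condition of \cite{MP}.

\begin{lemma}
\label{lm:marginal}
If $(x,z)$ lies in the support of $\pi$, then $z$ minimizes $V_x$. If $(x',z')$ also lies in the support, then
\[
V_x(z')-V_x(z)\leq2\Delta(x,x')\,|z-z'|.
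\]
\end{lemma}

\subparagraph{Proof}
If $V_x(z'')<V_x(z)$, move a small fraction of the mass near $(x,z)$ to the position $z''$. By continuity of $V$ and (\ref{eq:expand}), stress decreases, which is impossible. For the second assertion, the triangle inequality shows that $V_x-V_{x'}$ is $2\Delta(x,x')$-Lipschitz, and $V_{x'}(z')\leq V_{x'}(z)$. \qed

\section{Embedding a Single Segment}
\label{single}

Our examples consist of a few heavy points, called {\em anchors}, and some light segments. The anchors form an almost rigid frame, in which each point of a segment has two nearly equally good positions. The numerical example in \cite{MP} also combines heavy and light parts in this way.

In this section and the next, we allow diameters up to $3$ and do not normalize the total mass. Normalizing the mass, and rescaling $\Delta$ and $g$ together, changes stresses by bounded factors and leaves Lipschitz constants unchanged.

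Let $\A\subset\R^d$ be a finite set that spans $\R^d$ affinely and has centroid zero. For a displacement $w=(w_a)_{a\in\A}$, put
\[
D_{ab}(w)=|a+w_a-b-w_b|-|a-b|,
\]
and let $\ell_{ab}$ be the differential of $D_{ab}$ at $0$. Call $w$ {\em aligned}\/ if applying an isometry to the configuration $(a+w_a)$ cannot reduce $|w|$. Let $\N$ be the orthogonal complement of the infinitesimal isometries $w_a=Sa+c$, with $S$ skew-symmetric. The following is standard in rigidity theory \cite{AR}.

\begin{lemma}
\label{lm:rigid}
Every aligned $w$ lies in $\N$, and the $\ell_{ab}$ span the dual of $\N$. On any bounded set of aligned displacements, $\sum_{a\neq b}D_{ab}(w)^2\geq c_1|w|^2$ for some $c_1>0$.
\end{lemma}

\subparagraph{Proof}
The first assertion is the first-order condition for alignment. Suppose that every $\ell_{ab}(w)$ vanishes, and fix $o\in\A$. Polarization gives $(a-o)\cdot(w_b-w_o)=-(b-o)\cdot(w_a-w_o)$. Because the vectors $a-o$ span $\R^d$, $w$ is an infinitesimal isometry. This proves the second assertion, and the inequality for small $w$. The rest follows by compactness, because an aligned $w$ with every $D_{ab}(w)=0$ is zero. \qed

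\bigskip

When $\A\subset\M$, write $g(a)=a+w_a$. Call $g$ {\em normal}\/ if $w$ is aligned and $|g|\leq6$. By Lemma~\ref{lm:truncate} followed by an isometry, it suffices to consider normal maps when computing $\sigma_K$.

Write $z=(\xi,t)\in\R^{d-1}\times\R$ and $\bar z=(\xi,-t)$, and define
\[
E(z,z')=\tfrac12\big(|z-z'|+|z-\bar z'|\big).
\]
Then, whenever $E>0$,
\begin{equation}
\label{eq:E}
|z-z'|=E-\frac{tt'}{E},\qquad
E^2=\frac{S+\sqrt{S^2-4ss'}}{2},
\end{equation}
where $s=t^2$, $s'=t'^2$, and $S=|\xi-\xi'|^2+s+s'$. In particular, $E$ is a smooth function of $(\xi,s,\xi',s')$ wherever $S>0$ and $S^2>4ss'$. We call $\pm e_d$ the {\em poles}. Note that $E(z,e_d)\geq1$ and
\begin{equation}
\label{eq:poles}
|z-e_d|-|z+e_d|=-2t/E(z,e_d).
\end{equation}

Segments are parametrized by $\theta\in[-1,1]$, and $\av{\cdot}$ denotes the average over $\theta$. For $h>0$,
\begin{equation}
\label{eq:sign}
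h|\theta|-\theta t\;\geq\;2(\theta t)_--|t^2-h^2|/h.
\end{equation}
If $t$ is a continuous function of $\theta$ and $|t|\geq h/2$ everywhere, then $t$ has constant sign, so that
\begin{equation}
\label{eq:onesign}
\av{(\theta t)_-}\geq h/8.
\end{equation}

\begin{theorem}
\label{thm:single}
For every $d\geq1$ there exist $A$, $c>0$, and a space in $\C(1,A)$ such that $\Gap(K)\geq c/K$ for all $K\geq1$.
\end{theorem}

\subparagraph{Proof}
Let $\A=\{0,\pm e_1,\ldots,\pm e_d\}$, with Euclidean distances. Give each pole mass $m_a=\lambda$ and each other anchor mass $m_a=1$. Put
\[
\delta_a=E(a,e_d/2),\qquad U(z)=\sum_am_a\big(|z-a|-\delta_a\big)^2.
\]
If $\lambda=0$, then $U$ vanishes only at $\pm e_d/2$, where its Hessian is positive definite. Fix $\lambda>0$ so small that $U$ still has exactly two minimizers, both nondegenerate. By symmetry they are $(0,\pm h)$, with $h$ near $1/2$. Writing $v=(\xi,t^2-h^2)$, we have $U(z)-\min U\geq c|v|^2$ for $|z|\leq6$.

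For small $r$, adjoin a segment with uniform mass $m=r^2$ and distances
\[
\Delta(\theta,\theta')=r|\theta-\theta'|,\qquad\Delta(\theta,a)=\delta_a-r\theta a_d,
\]
where $a_d$ is the last coordinate of $a$. Here $\Delta(\theta,a)$ is the expected distance from $a$ to a point that equals $\pm e_d/2$ with probabilities $\frac12\pm r\theta$. This gives the triangle inequalities that involve two anchors, and the others are immediate. After normalization, the space lies in $\C(1,A)$ for some $A$.

Let $g$ be normal, with values $z=(\xi,t)$ on the segment. By (\ref{eq:poles}) and $1/E(z,e_d)=1+O(|v|)$,
\begin{align*}
\sigma(g)={}&\mbox{constant}+\sum_{a\neq b}m_am_bD_{ab}(w)^2+2m\av{U(z)}-8\lambda mr\av{\theta t}\\
&+O\big(m|w|+mr\av{|v|}+m^2\big),
\end{align*}
uniformly in $r$. Let $f$ fix the anchors and send $\theta$ to $(0,h\,{\rm sign}\,\theta)$. Using Lemma~\ref{lm:rigid} and (\ref{eq:sign}), and absorbing the linear terms in $|w|$ and $|v|$ into the quadratic ones, we obtain
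\[
\sigma(g)-\sigma(f)\geq c|w|^2+16\lambda r^3\av{(\theta t)_-}-Cr^4.
\]

Fix $r$ sufficiently small and suppose that $g$ is $K$-Lipschitz. If $\sigma(g)\geq\sigma(f)+r^4$, then $\sigma(g)-\sigma_*\geq r^4/K$. Otherwise $|w|\leq Cr^2$ and, by (\ref{eq:onesign}), $|t|<h/2$ somewhere. Hence $|t|\leq3h/4$ on an interval of length $h/(4K)$, on which $U-\min U\geq c'$ with $c'>0$ independent of $r$. Redefine $g$ to equal $(0,h)$ on this interval. Per unit of mass moved, stress decreases by at least $2c'-O(|w|+r+m)\geq c'$. Therefore $\sigma(g)-\sigma_*\geq c'mh/(8K)$. \qed

\section{Embedding a Lattice of Segments}
\label{lattice}

We now replace one large tear with many small ones. A heuristic calculation explains the choice of scales. Place segments of length about $r$ at the sites of a $k$-dimensional lattice of spacing $h$. Give each segment two wells at heights $\pm h$, separated by a barrier of height $h^4$, and let its two halves prefer opposite wells. Per unit mass, a $K$-Lipschitz map pays $rh$ if it stays in one well and $h^4\cdot h/(Kr)$ if it crosses the barrier. Tearing a segment of mass $h^k$ costs $h^{k+2}$ per unit mass. The three costs balance when $r\asymp h^{k+1}$ and $K\asymp h^{2-2k}$.

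The difficulty is that the interactions between segments are much larger than $h^{k+2}$. We will choose the metric so that these interactions cannot help any competing embedding.

Throughout this section, $k\geq5$ and $d\geq k+1$. The anchors are $\A=\{\pm e_1,\ldots,\pm e_d\}$, each with mass $1$. We begin with the wells.

\begin{lemma}
\label{lm:wells}
Let $\alpha=d/(d-1)$ and $\beta=(1+\alpha)/2$. There exist $c_0>0$, $\rho_0\in(0,1/8)$, and smooth functions $\delta_a(y,F)\in[\beta,5/4]$ of $y,F\in\R^d$, $|y|,|F|\leq\rho_0$, with the following property. If $y=(x,h^2)$ and $v=(\xi-x,\,t^2-h^2)$, then
\[
U(z)=\sum_{a\in\A}\big(|z-a|-\delta_a(y,F)\big)^2+F\cdot v
\]
is even in $t$ and satisfies $U(z)\geq U(x,h)+c_0|v|^2$ for $|z|\leq6$.
\end{lemma}

\subparagraph{Proof}
We always take $\delta_a=\beta$ at the poles. Let $U^0$ be the function obtained by taking $F=0$ and $\delta_a=\alpha$ at the other anchors. With $R=|z|^2$ and $H_j=(|z-e_j|+|z+e_j|)/2$,
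\[
U^0(z)-U^0(0)=4\alpha d\Big[1+\frac{R}{2\alpha}-\frac1d\sum_{j=1}^dH_j\Big]+4(\alpha-\beta)(H_d-1).
\]
We have $H_d^2\geq1+|\xi|^2$, and (\ref{eq:E}) gives $H_j^2\leq1+R-z_j^2/(1+R)$. Hence
\[
\Big(\frac1d\sum_jH_j\Big)^2\leq1+R-\frac{R}{d(1+R)}\leq1+\frac R\alpha+\frac{R^2}{d}.
\]
Because $d\geq6$, we have $1/d<1/(4\alpha^2)$. It follows that
\begin{equation}
\label{eq:U0}
U^0(z)-U^0(0)\geq c\,(|\xi|^2+t^4)\qquad\mbox{for }|z|\leq6.
\end{equation}

Near the origin, regard $U$ as a smooth function of $(\xi,s)$, where $s=t^2$. At the origin the $\xi$-gradient of $U^0$ vanishes by symmetry, and its $s$-derivative is $2d-2\alpha(d-1)=0$. By (\ref{eq:U0}), its Hessian is positive definite on the half-space $s\geq0$, hence on $\R^d$.

The gradient of $U$ is affine in the nonpolar $\delta_a$. At the origin their coefficients are the vectors $(\pm2e_j,-1)$, $j<d$, which span $\R^d$. For small $(y,F)$, the least-norm adjustment of these $\delta_a$ that makes the gradient vanish at $y$ therefore exists, is smooth in $(y,F)$, and is zero at $(0,0)$. If $\rho_0$ is small, then the asserted inequality follows from uniform convexity in a fixed neighborhood of the origin, and from (\ref{eq:U0}) and uniform closeness to $U^0$ outside it. \qed

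\bigskip

Let $x_1,\ldots,x_N$ be the points of $h{\mathbb Z}^k\subset\R^{d-1}$ with $|x_i|\leq\rho$. Each will carry a segment of mass $m=\mu/N$. The parameters are chosen in the following order: a constant $C_0\geq3$ that depends only on $d$; then $\rho=\min\{\rho_0/2,1/(4C_0)\}$; then a small $\mu$; and finally $h\to0$. Constants denoted by $C$ or $O(\cdot)$ do not depend on $\mu$ or $h$.

Put $z_i^\pm=(x_i,\pm h)$ and $E_{ij}=E(z_i^+,z_j^+)$. Then $E_{ii}=h$, and $|x_i-x_j|\leq E_{ij}\leq2|x_i-x_j|\leq1/C_0$ for $i\neq j$. Because $k\geq5$,
\begin{equation}
\label{eq:sums}
m\sum_jE_{ij}^{-p}\leq C\mu\qquad\mbox{for }0\leq p\leq4.
\end{equation}
Let $n_{ij}$ be the gradient of $E$ with respect to $(\xi,s)$ at $(z_i^+,z_j^+)$.

\begin{lemma}
\label{lm:pair}
Let $i\neq j$, $v=(\xi-x_i,\,t^2-h^2)$, and $v'=(\xi'-x_j,\,t'^2-h^2)$. Then
\begin{align*}
|z-z'|={}&E_{ij}+n_{ij}\cdot v+n_{ji}\cdot v'
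-tt'\Big[\frac1{E_{ij}}-\frac{n_{ij}\cdot v+n_{ji}\cdot v'}{E_{ij}^2}\Big]\\
&+O\Big(\frac{|v|^2+|v'|^2}{E_{ij}^3}\Big).
\end{align*}
Moreover, $|n_{ij}|\leq C/E_{ij}$. If $|x_i-x_l|\leq|x_i-x_j|/2$, then $|n_{ij}-n_{lj}|\leq C|x_i-x_l|/E_{ij}^2$.
\end{lemma}

\subparagraph{Proof}
Let $D=E_{ij}\leq1$. Divide $\xi,\xi'$ by $D$ and $s,s'$ by $D^2$, which divides $E$ by $D$. The rescaled base points $(x_i-x_j,h^2,h^2)$ lie in a fixed compact set on which $E$ is smooth and positive. So do the points obtained by moving $x_i$ toward $x_l$. This gives the bounds on $n_{ij}$.

Let $\vartheta=(|v|+|v'|)/D^2$. If $\vartheta$ is less than a small constant, then the linear approximations of $E$ and $1/E$ have errors $O(D\vartheta^2)$ and $O(\vartheta^2/D)$, and $|tt'|=O(D^2)$. The expansion follows from (\ref{eq:E}). Otherwise, $t^2,t'^2\leq D^2(1+\vartheta)$ shows that every term on both sides is $O(D\vartheta^2)$. \qed

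\bigskip

The distances between segments determine the forces on each segment. These forces determine the distances to the anchors, which in turn determine what the distances between segments should be. We resolve this circularity by a fixed point.

Let $\mathcal K$ be the set of symmetric arrays $(\Delta_{ij})_{i\neq j}$ that satisfy the triangle inequality and $E_{ij}\leq\Delta_{ij}\leq C_0E_{ij}$. It is compact and convex. It contains $(E_{ij})$, because $E_{ij}$ is the expected distance between independent uniform choices from $\{z_i^\pm\}$ and $\{z_j^\pm\}$. For an array in $\mathcal K$ and $i\neq j$, define
\[
F_{ij}=\big(2(x_i-x_j),\,1\big)-2\Delta_{ij}n_{ij},\qquad
F_i=m\sum_{j\neq i}F_{ij},\qquad
b_{ij}=\frac{\Delta_{ij}n_{ij}}{E_{ij}^2},
\]
and set $b_{ii}=0$. Then $|F_{ij}|\leq C$ and $|b_{ij}|\leq C/E_{ij}^2$. For distinct $i,j,l$,
\[
|F_{ij}-F_{lj}|\leq C|x_i-x_l|/E_{ij}.
\]
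This is trivial if $|x_i-x_l|>|x_i-x_j|/2$. Otherwise it follows from Lemma~\ref{lm:pair} and $|\Delta_{ij}-\Delta_{lj}|\leq\Delta_{il}$. Summing with (\ref{eq:sums}), and using $m\leq C\mu h$ for the terms $j\in\{i,l\}$, we find that
\[
|F_i|\leq\rho_0\qquad\mbox{and}\qquad|F_i-F_l|\leq|x_i-x_l|
\]
when $\mu$ is small.

Now let $\delta_{ia}=\delta_a((x_i,h^2),F_i)$, let $U_i$ be the corresponding function in Lemma~\ref{lm:wells}, and let $\psi_{ia}(z,p)=(|z-p|-\delta_{ia})^2$. Define vectors $G_i=(G_{ia})_a$ and $\phi_i=(\phi_{ia})_a$ by
\[
\nabla_p\psi_{ia}(z_i^\pm,a)=G_{ia}\pm h\,\phi_{ia}.
\]
Thus $\phi_{ia}$ is an average of $\partial_t\nabla_p\psi_{ia}$ over $|t|\leq h$. There is therefore a constant $L$, depending only on $d$ and not on $C_0$, such that $\delta_{ia}$, $G_i$, and $\phi_i$ are bounded by $L$ and are $L$-Lipschitz in $x_i$. With $c_1$ the constant of Lemma~\ref{lm:rigid} for normal maps, put
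\[
\hat\phi_i=c_1^{-1/2}\Big(\phi_i,\ \sqrt{4L^2-|\phi_i|^2}\Big),\qquad
\Gamma_{ij}=h^{3/2}\,m\sum_lb_{li}\cdot b_{lj}.
\]
Finally, for all $i$ and $j$, put
\begin{equation}
\label{eq:W}
W_{ij}=\Lambda\exp(-E_{ij})+\frac h{E_{ij}}+\hat\phi_i\cdot\hat\phi_j+\Gamma_{ij}.
\end{equation}
The last two terms will control the interactions. The first two provide enough slack in the triangle inequality to accommodate them.

\begin{lemma}
\label{lm:fixed}
There exist $\Lambda\geq3(L+1)$ and $C_0$, depending only on $d$, such that for sufficiently small $\mu$ and $h$ some array in $\mathcal K$ satisfies $\Delta_{ij}=E_{ij}(1+W_{ij})$ for all $i\neq j$.
\end{lemma}

\subparagraph{Proof}
The array $\Delta'_{ij}=E_{ij}(1+W_{ij})$ depends continuously on $(\Delta_{ij})$. By Brouwer's theorem, it suffices to show that it lies in $\mathcal K$.

The $\hat\phi_i$ have common squared norm $L_1=4L^2/c_1$ and nonnegative inner products. They are Lipschitz in $x_i$, with a constant that depends only on $d$. By (\ref{eq:sums}) and the Cauchy--Schwarz inequality, $|\Gamma_{ij}|\leq Ch^{3/2}\leq h/3$. Hence $E_{ij}\leq\Delta'_{ij}\leq C_0E_{ij}$ with $C_0=3+\Lambda+L_1$.

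Let $\chi(s)=s\exp(-s)$ and $X_{ij}=\frac12E_{ij}|\hat\phi_i-\hat\phi_j|^2$. Then
\[
\Delta'_{ij}=(1+L_1)E_{ij}+\big[h+E_{ij}\Gamma_{ij}\big]+\big[\Lambda\chi(E_{ij})-X_{ij}\big].
\]
The first term satisfies the triangle inequality. So does the second, which lies in $[2h/3,4h/3]$. For the third, take distinct $i,j,l$, and assume by symmetry that $s_1=E_{ij}\leq s_2=E_{jl}$. On $[0,1]$ the function $\chi$ is increasing and $\chi''\leq-1/3$, so
\[
\chi(s_1)+\chi(s_2)-\chi(E_{il})\geq\chi(s_1)+\chi(s_2)-\chi(s_1+s_2)\geq s_1s_2/3.
\]
On the other hand, $X_{ij}\leq C_ds_1^3$ and $|X_{jl}-X_{il}|\leq C_ds_1s_2^2$, where $C_d$ depends only on $d$. It suffices to take $\Lambda\geq6C_d$. \qed

\bigskip

We are ready for the main lower bound.

\begin{theorem}
\label{thm:lattice}
Let $k\geq5$ and $d\geq k+1$. There exist $A$ and $c>0$ such that, for every $K\geq1$, some space in $\C(k,A)$ satisfies
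\[
\Gap(K)\geq c\,K^{-(k+2)/(2k-2)}.
\]
\end{theorem}

\subparagraph{Proof}
{\em The space.} Fix the array given by Lemma~\ref{lm:fixed}. Let $r=mh/\epsilon$, where $\epsilon>0$ is a small constant, chosen before $h$, on which the constants $C$ do not depend. By Lemma~\ref{lm:rigid} there are symmetric $\eta_{ab}=O(\mu)$ such that
\begin{equation}
\label{eq:eta}
\sum_{a\neq b}\eta_{ab}\,\ell_{ab}(w)=m\sum_iG_i\cdot w\qquad\mbox{for all }w\in\N.
\end{equation}
Let $\M$ consist of the anchors and $N$ segments, each with uniform mass $m$. For $a\neq b$ and $i\neq j$, set
\[
\begin{array}{ll}
\Delta(a,b)=|a-b|+\eta_{ab},&\Delta((i,\theta),a)=\delta_{ia}-r\theta a_d,\\[3pt]
\Delta((i,\theta),(j,\theta'))=\Delta_{ij},\qquad&\Delta((i,\theta),(i,\theta'))=r|\theta-\theta'|.
\end{array}
\]
We check the triangle inequality according to the number of anchors involved. With three, use $2<2\sqrt2$. With two, use $1<\beta\leq\delta_{ia}\leq5/4$. With one anchor and two different segments, use
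\[
|\delta_{ia}-\delta_{ja}|+2r\leq(L+1)E_{ij}\leq\Delta_{ij}\leq1.
\]
The remaining cases follow from the definitions and $r\leq h$.

As $h\to0$ we have $m\asymp h^k$. A ball of radius $s$ about a segment point has mass comparable to $ms/r$ for $s\leq r$, to $m$ for $r\leq s\leq h$, and to $s^k$ for $h\leq s\leq3$. A ball about an anchor has mass comparable to $1$. Hence the normalized space lies in $\C(k,A)$, with $A$ independent of $h$.

\medskip
{\em Expansion of the stress.} Let $g$ be normal. On segment $i$ write $g=(\xi,t)$ and $v=(\xi-x_i,\,t^2-h^2)$, and let $\av{\cdot}_i$ denote the average. Put
\[
T_i=\av t_i,\qquad Y_i=m\sum_jb_{ij}T_j,\qquad\|v\|^2=m\sum_i\av{|v|^2}_i.
\]
Note that $m\sum_i\av{|v|}_i\leq\sqrt\mu\,\|v\|$. In what follows, a ``constant'' term is one that does not depend on $g$.

By (\ref{eq:eta}), the pairs of anchors contribute
\[
\mbox{constant}+\sum_{a\neq b}D_{ab}(w)^2-2m\sum_iG_i\cdot w+O(\mu|w|^2).
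\]

For a segment point and an anchor,
\[
\psi_{ia}(z,a+w_a)=\psi_{ia}(z,a)+(G_{ia}+t\phi_{ia})\cdot w_a+O\big(|w||v|+|w|^2\big).
\]
If $|z|\leq1/2$ and $|w|\leq1/4$, this is Taylor's theorem followed by linear interpolation at $t=\pm h$, whose error is $O(|t^2-h^2|)$. Otherwise $|v|$ or $|w|$ is bounded below, and it holds because $\psi_{ia}$ is Lipschitz on bounded sets. By (\ref{eq:poles}), the terms $r\theta a_d$ add
\[
\mbox{constant}-4\gamma_ir\theta t+O\big(r|v|+r|w|\big)
\]
to the sum over anchors, where $\gamma_i=1/E(z_i^+,e_d)\in[\frac12,1]$.

For points on different segments, expand $|z-z'|^2$ directly and apply Lemma~\ref{lm:pair} to $|z-z'|$. Since $\Delta_{ij}/E_{ij}-1=W_{ij}$,
\begin{align*}
\big(|z-z'|-\Delta_{ij}\big)^2={}&\mbox{constant}+F_{ij}\cdot v+F_{ji}\cdot v'+2W_{ij}tt'\\
&-2tt'(b_{ij}\cdot v+b_{ji}\cdot v')+O\big((|v|^2+|v'|^2)/E_{ij}^2\big).
\end{align*}

Let $\sigma_{\rm in}(g)\geq0$ be the contribution of pairs within a segment. When we add the contributions, the terms in $G_i$ cancel and the terms in $F_{ij}$ complete the functions $U_i$. By (\ref{eq:sums}), for some constant $S_0$,
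\begin{align}
\sigma(g)={}&S_0+\sigma_{\rm in}(g)+\sum_{a\neq b}D_{ab}(w)^2+2m\sum_i\av{U_i(z)-U_i(z_i^+)}_i\nonumber\\
&-8mr\sum_i\gamma_i\av{\theta t}_i+Z+O\big(\sqrt\mu\,(|w|^2+\|v\|^2+r^2)\big),\label{eq:master}
\end{align}
where the interactions are collected in
\[
Z=2m^2\sum_{i\neq j}W_{ij}T_iT_j+2m\sum_iT_i\,\phi_i\cdot w-4m\sum_i\av{tv}_i\cdot Y_i.
\]

\medskip
{\em The interactions.} Euclidean distance is conditionally negative definite, hence so is the matrix of expected distances $(E_{ij})$, diagonal included. By Schoenberg's theorem \cite[Chapter 3, Theorem 2.2]{BCR}, it follows that $(\exp(-sE_{ij}))$ is positive semidefinite for every $s>0$. Integrating over $s$, so is $(1/E_{ij})$. Therefore (\ref{eq:W}) gives
\begin{equation}
\label{eq:psd}
2m^2\sum_{i,j}W_{ij}T_iT_j\geq\frac2{c_1}\Big|m\sum_iT_i\phi_i\Big|^2+2h^{3/2}m\sum_i|Y_i|^2.
\end{equation}
Because $W_{ii}\leq C_0$ and $T_i^2\leq h^2+\av{|v|}_i$, the diagonal terms on the left total at most $C\mu mh^2+C\sqrt\mu\,(m^2+\|v\|^2)$.

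The second term of $Z$ is at least $-\frac{c_1}2|w|^2-\frac2{c_1}|m\sum_iT_i\phi_i|^2$. For the third, there are two cases. Where $|t|\leq2h$,
\[
4|t||v||Y_i|\leq2h^{3/2}|Y_i|^2+8h^{1/2}|v|^2.
\]
Where $|t|>2h$, both $|t|$ and $h$ are $O(|v|^{1/2})$. Since $|T_j|\leq h+\av{|v|^{1/2}}_j$, Young's inequality then gives
\[
|t||v||Y_i|\leq Cm\sum_jE_{ij}^{-2}\big(|v|^2+\av{|v|^2}_j\big),
\]
whose total contribution is $O(\mu\|v\|^2)$. Combining these bounds with (\ref{eq:psd}),
\[
Z\geq-\tfrac{c_1}2|w|^2-C\big(\sqrt\mu+\sqrt h\big)\|v\|^2-C\mu mh^2-Cm^2.
\]

Let $f$ fix the anchors and send $(i,\theta)$ to $(x_i,h\,{\rm sign}\,\theta)$. For this map, $w$, $v$, and $T$ vanish and $\sigma_{\rm in}(f)\leq4\mu mh^2$. Apply (\ref{eq:master}) to both $g$ and $f$, and use Lemmas~\ref{lm:rigid} and~\ref{lm:wells}. For small $\mu$ and $h$, every normal $g$ satisfies
\begin{align}
\sigma(g)-\sigma(f)\geq{}&m\sum_i\big\langle c_0(t^2-h^2)^2+8\gamma_ir\,(h|\theta|-\theta t)\big\rangle_i\nonumber\\
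&-C\mu mh^2-C(r^2+m^2).\label{eq:decoupled}
\end{align}

\medskip
{\em The Lipschitz constraint.} Suppose that $g$ is $K_h$-Lipschitz, where $K_h=h^4/r^2$. Then $t$ is $(h^4/r)$-Lipschitz in $\theta$. By (\ref{eq:sign}), the $i$th average in (\ref{eq:decoupled}) is at least
\[
\tfrac{c_0}2\av{(t^2-h^2)^2}_i+8r\av{(\theta t)_-}_i-Cr^2/h^2.
\]
If $|t|\geq h/2$ on the whole segment, then the second term is at least $rh$ by (\ref{eq:onesign}). Otherwise $|t|\leq3h/4$ on an interval of length $r/(4h^3)\leq1$, and the first term is at least $crh$, where $c>0$ depends only on $c_0$. Since $mh^2=\epsilon rh$,
\[
\sigma(g)-\sigma(f)\geq\mu(c-C\epsilon)\,rh-C(r^2/h^2+m^2).
\]
Fix $\epsilon<c/(2C)$. As $h\to0$, we have $rh\asymp h^{k+2}$, $r^2/h^2+m^2\asymp h^{2k}$, and $K_h\asymp h^{2-2k}$. Hence $\Gap(K_h)\geq c'K_h^{-(k+2)/(2k-2)}$ for all small $h$. Given $K$, choose a small $h$ for which $K_h\geq K$ and $K_h\asymp K$, and use the fact that $\Gap$ is nonincreasing. \qed

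\section{Closing the Tears}
\label{upper}

We now show that the preceding examples are as bad as possible. Fix a space in $\C(k,A)$ and an optimal plan $\pi$ supported on $|z|\leq1$. Let
\[
q=\max\{3,\min(k,d)\}.
\]
In this section, constants depend only on $k$, $d$, and $A$. The point mass at $(x,z)$ is written $[x,z]$.

Two displacements interact through
\[
\B\big([x,z+u]-[x,z],\ [\tilde x,\tilde z+\tilde u]-[\tilde x,\tilde z]\big)=-\Delta(x,\tilde x)\,\kappa,
\]
where
\[
\kappa=|z+u-\tilde z|+|z-\tilde z-\tilde u|-|z-\tilde z|-|z+u-\tilde z-\tilde u|.
\]
Suppose that $y=z+su-\tilde z-t\tilde u$ does not vanish for $s,t\in[0,1]$, and let $Q_y$ be the orthogonal projection onto $y^\perp$. Then
\begin{equation}
\label{eq:kint}
\kappa=\int_0^1\!\!\int_0^1\frac{Q_yu\cdot Q_y\tilde u}{|y|}\,ds\,dt.
\end{equation}
In all cases,
\begin{equation}
\label{eq:kbound}
|\kappa|\leq2\min(|u|,|\tilde u|)\qquad\mbox{and}\qquad|\kappa|\leq\frac{C|u||\tilde u|}{|\tilde u|+|z-\tilde z|}.
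\end{equation}
The first bound is the triangle inequality. The second follows from (\ref{eq:kint}) if $|z-\tilde z|\geq2(|u|+|\tilde u|)$, and from the first bound otherwise.

An {\em $r$-coupling}\/ is a measure $\Pi$ on pairs $p=((x,z),(x',z'))$ with $\Delta(x,x')\leq r$, both of whose marginals are at most $\pi$. We call $u=z'-z$ the {\em jump}\/ of $p$. The next lemma limits the density of jumps in the target space. Its first step quantifies the principle, used in \cite{MP} to prove determinism, that stress is reduced by reuniting mass that has been split.

\begin{lemma}
\label{lm:packing}
For every $r$-coupling, every $0<h\leq\ell$, and every $w\in\R^d$,
\[
\Pi\big\{h\leq|u|\leq2h,\ |z-w|\leq\ell\big\}\leq C\,\frac rh\Big(\frac\ell h\Big)^q.
\]
\end{lemma}

\subparagraph{Proof}
Let $\epsilon\leq1/10$ be a constant, depending only on $d$, that will be chosen below. Cover the annulus of possible jumps by boundedly many balls $B(u_0,\epsilon|u_0|)$. It suffices to treat one of them. Rename $h=|u_0|$, which we may assume is at most $4$, and let $J$ be the restriction of $\Pi$ to $|u-u_0|\leq\epsilon h$. By (\ref{eq:kbound}), $|\kappa(p,\tilde p)|\leq4h$ for such pairs.

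\medskip
{\em Step 1.} We claim that, for every function $\omega$ of $p$ with $|\omega|\leq1$,
\begin{equation}
\label{eq:stable}
\Big|\int\omega u\,dJ\Big|^2-\iint\omega(p)\omega(\tilde p)\,\Delta(x,\tilde x)\,\kappa\,dJ\,dJ\leq16rh\int|\omega|\,dJ.
\end{equation}
Let
\[
\nu=\frac12\int\Big\{\omega_+\big([x,z']-[x,z]\big)+\omega_-\big([x',z]-[x',z']\big)\Big\}\,dJ.
\]
Then $\pi+\nu$ is a plan, so (\ref{eq:expand}) is nonnegative. Its linear term is at most $4rh\int|\omega|\,dJ$ by Lemma~\ref{lm:marginal}. Replacing each $x'$ by the corresponding $x$ changes $2\B(\nu,\nu)$ by at most $4rh\int|\omega|\,dJ$. After this replacement, the two quadratic terms of (\ref{eq:expand}) equal $-1/2$ times the left side of (\ref{eq:stable}). The claim follows.

\medskip
{\em Step 2.} Let $J_1$ and $J_2$ be restrictions of $J$, possibly equal, with total masses $|J_1|$ and $|J_2|$. Suppose that $\kappa\geq h/\lambda$ almost everywhere for $J_1\otimes J_2$, where $\lambda\geq1$. We claim that
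\begin{equation}
\label{eq:two}
\min\big(|J_1|,|J_2|\big)\leq C\lambda^k\,r/h.
\end{equation}
Call a ball $B\subset\M$ of radius $s$ {\em heavy for $J_i$}\/ if $J_i\{x\in B\}\geq\tau$, where $\tau=r/s$. For such a ball, let $\omega_i\in[0,1]$ be the multiple of the indicator of this part of $J_i$ for which $\int\omega_i\,dJ=\tau$.

Taking $\omega=\omega_i$ in (\ref{eq:stable}) gives $\tau^2h^2/4-8sh\tau^2\leq16sh\tau^2$. Thus every heavy ball has radius at least $h/96$. If $B(x_1,s)$ is heavy for $J_1$ and $B(x_2,s)$ is heavy for $J_2$, then taking $\omega=\omega_1-\omega_2$ gives
\[
2\tau^2\big(\Delta(x_1,x_2)-2s\big)h/\lambda-16sh\tau^2\leq32sh\tau^2.
\]
Thus $\Delta(x_1,x_2)\leq26\lambda s$.

Let $s_*$ be the largest of $1,\frac12,\frac14,\ldots$ at which one of the two measures, say $J_2$, has no heavy ball. If $s_*=1$, then $|J_2|<r$ and (\ref{eq:two}) holds. Otherwise $s_*\geq h/192$. For $x\in\M$, let $s(x)\in[s_*,\frac12]$ be the largest of these radii for which $B(x,s)$ is not heavy for $J_2$. Then $B(x,2s(x))$ is heavy for $J_2$, and $J_1$ also has a heavy ball of that radius. Hence $\{x:s(x)=s\}$ lies in a ball of radius $52\lambda s$. It is covered by $C\lambda^k$ balls of radius $s$ centered at its own points, each of $J_2$-mass less than $r/s$. Summing over $s\geq s_*$ proves (\ref{eq:two}).

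\medskip
{\em Step 3.} Let $\Phi(\ell)=\sup_wJ\{|z-w|\leq\ell\}$. If $|z-\tilde z|\leq h/10$, then the definition of $\kappa$ gives $\kappa\geq(8/5-4\epsilon)h\geq h$. By Step~2 with $J_1=J_2$, $\Phi(h/20)\leq Cr/h$. Covering a ball by smaller balls, we obtain
\begin{equation}
\label{eq:dimd}
\Phi(\ell)\leq C(r/h)(\ell/h)^d\qquad\mbox{for }\ell\geq h.
\end{equation}

\medskip
{\em Step 4.} Let $\ell\geq h/\epsilon$. Cover a ball of radius $\ell$ in $\R^d$ by balls of radius $\epsilon\ell$ whose centers lie in it and are $\epsilon\ell$-separated. Suppose that the difference of two centers is at distance at least $20\epsilon\ell$ from the line $\R u_0$. For $z$ and $\tilde z$ in the corresponding small balls, each $y$ in (\ref{eq:kint}) is within $6\epsilon\ell$ of that difference. Hence $|y|\leq3\ell$ and $|Q_yu_0|\geq4\epsilon h$. It follows that $Q_yu\cdot Q_y\tilde u\geq7\epsilon^2h^2$ and $\kappa\geq\epsilon^2h^2/\ell$. By Step~2, one of the two small balls has $J$-mass at most $C_\epsilon(r/h)(\ell/h)^k$.

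The small balls of greater mass therefore have their centers within $20\epsilon\ell$ of a single line, and there are at most $C_d/\epsilon$ of them. With $k'=\max(k,3)$,
\[
\Phi(\ell)\leq\frac{C_d}\epsilon\,\Phi(\epsilon\ell)+C'_\epsilon\,\frac rh\Big(\frac\ell h\Big)^{k'}.
\]
Choose $\epsilon$ so that $C_d\epsilon^2\leq1/2$. Induction, starting from (\ref{eq:dimd}) on $[h,h/\epsilon]$, gives $\Phi(\ell)\leq C(r/h)(\ell/h)^{k'}$. Since $\min(d,k')\leq q$, this and (\ref{eq:dimd}) prove the lemma. \qed

\bigskip

We will use Lemma~\ref{lm:packing} through the moments
\[
I(a,b)=\sup_{|w|\leq1}\int\frac{|u|^a}{(|u|+|z-w|)^b}\,d\Pi.
\]

\begin{lemma}
\label{lm:moments}
Let $\Pi$ be an $r$-coupling with $r\leq1/2$, and let $h_0=r^{1/(q+1)}$. Then $I(1,0)\leq Ch_0$ and $I(2,0)+I(2,1)\leq Ch_0^2$. Moreover,
\[
I(4,0)\leq C\left\{\begin{array}{ll}r\log(1/r)&q=3,\\h_0^4&q\geq4,\end{array}\right.\qquad
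I(5,3)\leq C\left\{\begin{array}{ll}r&q=3,\\r\log(1/r)&q=4,\\h_0^5&q\geq5.\end{array}\right.
\]
\end{lemma}

\subparagraph{Proof}
For dyadic $h\leq\ell\leq4$, the pairs with $|u|\asymp h$ and $|u|+|z-w|\leq\ell$ have mass at most $C\min(1,r\ell^q/h^{q+1})$. Summing geometric series,
\[
\sum_{h\leq\ell}h^a\min\Big(1,\frac{r\ell^q}{h^{q+1}}\Big)\leq C\left\{\begin{array}{ll}h_0^a\,\ell^{aq/(q+1)}&0<a<q+1,\\r\ell^q\log(1/r)&a=q+1,\\r\ell^{a-1}&a>q+1.\end{array}\right.
\]
If $b=0$, take $\ell=4$. Otherwise multiply by $\ell^{-b}$ and sum over $\ell$. In each of the stated cases, the resulting power of $\ell$ is positive. \qed

\bigskip

Next we bound the barrier between two good positions. The fourth power in the following estimate is the source of the critical dimension.

\begin{lemma}
\label{lm:barrier}
\begin{itemize}
\item[(a)] If $z$ minimizes $V_x$, then $V_x(z+u)-V_x(z)\leq2|u|^2$.
\item[(b)] If $V_x\leq\min V_x+\eta$ at $z$ and at $z+u$, then, for $0\leq t\leq1$,
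\[
V_x(z+tu)-\min V_x\leq2\eta+C\int\frac{|u|^4}{(|u|+|z-w|)^3}\,d\pi(y,w).
\]
\end{itemize}
\end{lemma}

\subparagraph{Proof}
The function $V_x(z)-|z|^2$ is concave, so $V_x(z+u)+V_x(z-u)-2V_x(z)\leq2|u|^2$. This implies (a).

For (b), interpolate the nonnegative function $t\mapsto V_x(z+tu)-\min V_x$ by a cubic at $t=-1,0,1,2$. For $t\in[0,1]$, the Lagrange weights of the outer nodes are nonpositive. Those of the inner nodes are nonnegative and sum to at most $9/8$. The cubic is therefore at most $2\eta$ on $[0,1]$.

It remains to bound the interpolation error. Apart from a quadratic polynomial, $V_x(z)$ equals $-2\int\Delta(x,y)|z-w|\,d\pi(y,w)$. The error for $t\mapsto|z+tu-w|$ is always $O(|u|)$. If $|z-w|\geq4|u|$, then the fourth derivative shows that it is $O(|u|^4/|z-w|^3)$. \qed

\bigskip

To construct a Lipschitz map, we sample one position for each cell of a random partition and join these positions across thin layers. The partition is a variant of that of Calinescu, Karloff, and Rabani \cite{CKR}. Lee and Naor \cite{LN} used random partitions to extend Lipschitz maps by averaging. We cannot average, because an average of two good positions may lie on the barrier between them.

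\begin{theorem}
\label{thm:upper}
For every space in $\C(k,A)$ and every $K\geq2$,
\[
\Gap(K)\leq C(k,d,A)\left\{\begin{array}{ll}
K^{-1}&\mbox{if }\min(k,d)\leq3,\\
K^{-1}\log K&\mbox{if }\min(k,d)=4,\\
K^{-(q+2)/(2q-2)}&\mbox{if }q=\min(k,d)\geq5.
\end{array}\right.
\]
\end{theorem}

\subparagraph{Proof}
Since $\Gap(K)\leq1$, we may assume that $K$ is large. It suffices to attain the stated excess with a $CK$-Lipschitz map. Let $r$ be small, with $Kr\geq2$.

\medskip
{\em The map.} Let $\{c_n\}$ be a maximal $r$-separated subset of $\M$. The set $N(x)=\{n:\Delta(x,c_n)\leq3r\}$ has at most $N_0=N_0(k,A)$ elements. Choose independent radii $\rho_n$, uniform on $[2r,3r]$, and order the indices by independent uniform labels. Put
\[
\tau_n(x)=K\big(\rho_n-\Delta(x,c_n)\big)_+.
\]
Call $n$ {\em active}\/ at $x$ if $\tau_n(x)>0$, and let $n(x)$ be the last active index. The probability $p_n(x)$ that $n(x)=n$ is at least $1/N_0$ on $B(c_n,r)$. Hence
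\begin{equation}
\label{eq:cellmass}
m_n=\int p_n\,dP\geq c\,P(B(c_n,3r)).
\end{equation}
Draw $(y_n,z_n)$ from $\pi_n=p_n\pi/m_n$, independently of each other and of the radii and labels. Note that $\sum_nm_n\pi_n=\pi$.

Define $g(x)$ by starting at the origin and processing the active indices in order. At step $n$, move straight toward $z_n$ through a distance $\tau_n(x)$, stopping if $z_n$ is reached. Each step is $1$-Lipschitz in the starting point and in $\tau_n(x)$, so $g$ is $2N_0K$-Lipschitz.

Call a step {\em short}\/ if it does not reach its target. Because $Kr\geq2$, a step with $\Delta(x,c_n)\leq r$ is never short. After any step that is not short, the position stays in the convex hull of $\{z_n:n\in N(x)\}$. For $(x,z)$ in the support of $\pi$, let $H$ be the diameter of $\{z\}\cup\{z_n:n\in N(x)\}$. Given the sampled points, the $\tau_n(x)$ are independent and
\begin{equation}
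\label{eq:layer}
{\rm Prob}\big(0<\tau_n(x)<t\big)\leq t/(Kr).
\end{equation}

By (\ref{eq:cellmass}), a constant multiple of
\[
\Pi=\sum_n\pi|_{\{n\in N(x)\}}\otimes\pi_n+\sum_{n\neq n'}P\{x:n,n'\in N(x)\}\;\pi_n\otimes\pi_{n'}
\]
is a $12r$-coupling. Its moments $I(a,b)$ therefore satisfy the bounds of Lemma~\ref{lm:moments}. Moreover, $\E\int H^a\,d\pi\leq CI(a,0)$ for $a=1,4$. We now estimate the expectation of (\ref{eq:expand}) with $\nu=\pi_g-\pi$.

\medskip
{\em The linear term.} By Lemma~\ref{lm:marginal}, $V_x(z_n)-V_x(z)\leq12rH$ for $n\in N(x)$. Let $n'$ be the last step that is not short, and consider the steps that follow it.
\begin{itemize}
\item If there are none, then $g(x)=z_{n'}$.
\item If there is exactly one, $n$, then $g(x)$ lies on the segment between $z_n$ and $z_{n'}$, and $0<\tau_n(x)<|z_n-z_{n'}|$. Apply Lemma~\ref{lm:barrier}(b) and (\ref{eq:layer}), and sum over the possible pairs $n,n'$.
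\item If there are two or more, then two indices satisfy $0<\tau_n(x)<H$. This has conditional probability at most $CH^2/(Kr)^2$. By Lemma~\ref{lm:barrier}(a), the cost is at most $2H^2$.
\end{itemize}
Thus
\begin{equation}
\label{eq:linear}
\E\int V_x(z)\,d\nu\leq C\Big[rI(1,0)+\frac{I(5,3)}{Kr}+\frac{I(4,0)}{(Kr)^2}\Big].
\end{equation}

\medskip
{\em The quadratic terms.} The term $-2|\int z\,d\nu|^2$ can be discarded. Let $\bar\nu=\E\nu$ and let $\tilde g$ be an independent copy of $g$. Then
\[
\E\B(\nu,\nu)-\B(\bar\nu,\bar\nu)=\iint\Delta(x,x')\,\E\big[\,|g(x)-g(x')|-|g(x)-\tilde g(x')|\,\big]\,dP\,dP.
\]
If $\Delta(x,x')>6r$, then $g(x)$ and $g(x')$ are independent and the integrand vanishes. The difference is therefore $O(rI(1,0))$.

Let $g_0(x)=z_{n(x)}$ and write $\bar\nu=\nu_0+\nu_1$, where $\nu_0=\E\pi_{g_0}-\pi$ and $\nu_1=\E\pi_g-\E\pi_{g_0}$. Both are averages of displacements $[x,z+u]-[x,z]$ with $|u|\leq H$. Because $\sum_nm_n\pi_n=\pi$, we also have
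\[
\nu_0=\E\int\big([x,z_{n(x)}]-[y_{n(x)},z_{n(x)}]\big)\,P(dx).
\]
Here $\Delta(x,y_{n(x)})\leq6r$, so pairing this integrand under $\B$ with a displacement of length $|u|$ gives at most $6r|u|$. Hence $\B(\nu_0,\nu_0)$ and $\B(\nu_0,\nu_1)$ are $O(rI(1,0))$.

Finally, suppose that $g(x)\neq g_0(x)$. Then the last step, $n=n(x)$, is short. For some $n'\in N(x)$ we therefore have $0<\tau_n(x)<|z_{n'}-z_n|$ and $|g(x)-z_n|\leq|z_{n'}-z_n|$. The second bound in (\ref{eq:kbound}) is nondecreasing in $|u|$ and in $|\tilde u|$. Applying it to two independent copies, and using (\ref{eq:layer}) for each, we obtain
\[
|\B(\nu_1,\nu_1)|\leq C\,I(2,0)\,I(2,1)/(Kr)^2.
\]

\medskip
{\em The scale.} Combining these estimates with (\ref{eq:linear}) and $\sigma(\pi)\leq\sigma_*$, some realization of $g$ satisfies
\[
\sigma(g)-\sigma_*\leq C\Big[rh_0+\frac{I(5,3)}{Kr}+\frac{I(4,0)+h_0^4}{(Kr)^2}\Big],\qquad h_0=r^{1/(q+1)}.
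\]
If $q=3$, take $r=K^{-4/5}$. The three terms are $O(K^{-1})$, $O(K^{-1})$, and $O(K^{-6/5}\log K)$.

If $q\geq4$, take $h_0=K^{-1/(2q-2)}$, so that $Kr=h_0^{3-q}$. The first term is $h_0^{q+2}$. The second is $O(h_0^{q+2})$, with an additional factor of $\log K$ when $q=4$. The third is $O(h_0^{2q-2})=O(K^{-1})$. In both cases $Kr\geq2$ for large $K$. \qed

\section{Discussion}
\label{disc}

Theorems~\ref{thm:single}--\ref{thm:upper} describe the supremum of $\Gap(K)$ over $\C(k,A)$ when $A$ is sufficiently large in terms of $k$ and $d$. Up to constant factors, the bounds are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
Dimensions & Lower bound & Upper bound\\ \hline
$\min(k,d)\leq3$ & $K^{-1}$ & $K^{-1}$\\
$\min(k,d)=4$ & $K^{-1}$ & $K^{-1}\log K$\\
$5\leq k<d$ & $K^{-(k+2)/(2k-2)}$ & $K^{-(k+2)/(2k-2)}$\\
$5\leq d\leq k$ & $K^{-(d+1)/(2d-4)}$ & $K^{-(d+2)/(2d-2)}$
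\end{tabular}
\end{center}
The last lower bound is Theorem~\ref{thm:lattice} in dimension $d-1$, or Theorem~\ref{thm:single} if $d=5$.

These rates bear on the choice of $K$. In \cite{TP}, the modulus of equicontinuity that yields uniform convergence is proportional to $K$. To guarantee an excess stress of at most $\epsilon$ over the class, $K$ of order $1/\epsilon$ is necessary and sufficient when $\min(k,d)\leq3$. When $5\leq k<d$, the order is $\epsilon^{-(2k-2)/(k+2)}$. The lower bounds hold for every $K$-Lipschitz map, so they cannot be avoided by a better algorithm or a different method of interpolation.

Several questions remain. We do not know whether the logarithm in dimension four is necessary, or which exponent is correct when $5\leq d\leq k$. The discrepancy in the latter case arises because our construction reserves one coordinate for the jumps. In addition, the spaces in Theorem~\ref{thm:lattice} are disconnected and depend on $K$. For applications to Isomap \cite{Isomap}, it would be useful to know whether a fixed smooth Riemannian manifold, with a smooth positive density, can have a bias that decays more slowly than $1/K$. By Theorem~\ref{thm:upper}, both the manifold and the target space would need at least four dimensions.

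\end{document}
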